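# Asymptotically Optimal Waiting Lists for Scalable Simple Random Sampling and Stratified Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple random sample of $k=pn$ items can be drawn in one parallel pass by accepting or rejecting most items at once and deferring the rest to a waiting list. The ScaSRS algorithm of Meng (2013) defers $O(\sqrt k)$ items. In this work, we determine the best possible constant. Suppose that $M$ mappers share a random seed, each holds between $a$ and $b$ times the average number of items, and the failure rate is $\delta$, with $a,b,\delta$ fixed. As $M\to\infty$ with $k(1-p)\ge M^2$, the smallest possible waiting list has size $(2z+o(1))\sqrt{\kappa k(1-p)}$, where $z$ is the upper $\delta/2$ normal quantile. Here $\kappa=(1-a)(b-1)/(b-a)$ if items are classified on arrival, $\kappa=(1-a)(b-1)/(\sqrt a+\sqrt b)^2$ if a mapper may read its split first, and $\kappa=1$ if the splits are arbitrary. The lower bound covers all one-round protocols, and a recentered ScaSRS attains it. Both bounds extend to stratified sampling with up to $M^{1/4}$ strata, or $\exp(M^{o(1)})$ strata in the first and third cases. For a single stream of unknown length, with $p$ fixed and only stored items counted, the optimal constant is asymptotic to $z$ as $\delta\to0$, and samplers that never fail obey a sharp law of the iterated logarithm.

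## 1 Introduction

Drawing a sample of prescribed size from a distributed data set calls for coordination, because the numbers of items selected on different machines must add up correctly. Meng (2013) showed that little coordination is needed. In his ScaSRS algorithm, mappers decide almost all items locally, and a reducer completes the sample from a waiting list of $O(\sqrt k)$ items. We ask how short this list can be. We treat simple random sampling (SRS) and stratified sampling together:

**Definition 1.** *Let a population have $m$ strata of sizes $n_1,\dots,n_m$, let $0<p<1$, and let each $k_s=pn_s$ be an integer. An exact sample is the union of independent, uniformly random $k_s$-subsets of the strata. Its size is $k=\sum_s k_s$. SRS is the case $m=1$.*

ScaSRS treats items independently, but a general protocol has much more freedom. Mappers can use a common seed to make their fluctuations cancel. They can exploit the fact that splits usually have similar sizes. With many strata, they can try to make all failures occur in the same runs, so as to avoid a union bound.

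We determine what this freedom is worth when there are many mappers and the samples are large, in the sense of condition (1) below. On arbitrary splits it is worth nothing to first order, and ScaSRS with retuned thresholds is optimal. On balanced splits it reduces the waiting list by an explicit factor. The optimal algorithm, which we call CenSRS, uses the seed to predict the $k$-th smallest random key and centers its waiting window there.

The same idea applies to a single stream of unknown length with $p$ fixed. For small failure rates, it needs half the waiting list of the unrestricted parallel problem, and this is optimal.

Section 2 reviews existing algorithms and defines the model. Section 3 presents CenSRS, and Section 4 proves the matching lower bound. Section 5 treats streams, and Section 6 compares the constants numerically.

## 2 Sampling with a Waiting List

The random sort algorithm (Sunter, 1977) gives the items independent $U(0,1)$ keys and selects the $k$ smallest. ScaSRS fixes a window around $p$, accepts keys to its left, rejects keys to its right, and wait-lists the others. It reproduces random sort when the $k$-th smallest key lies in the window. At a fixed overall failure rate $\delta$, its list has about $2\sqrt{2k\log(2/\delta)}$ items. Repairing a Bernoulli sample goes back at least to Ahrens & Dieter (1985).

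No waiting list is needed when all sizes are known. Selection-rejection (Fan et al., 1962) handles one sequence of known length. Sanders et al. (2018) handle known splits by deriving hypergeometric sample counts from a common seed; see also Ting (2021). For unknown splits, their algorithm first exchanges the sizes.

Lower bounds are known for the number of messages needed to keep a whole sample at a coordinator (Tirthapura & Woodruff, 2011) and for the variance of streaming stratified samples (Nguyen et al., 2018). Neither constrains the waiting list, and we know of no published lower bound for it.

In our model, mapper $i\le M$ receives a sequence of arbitrary records, its *split*, containing $n_{is}$ items of stratum $s$. Fix $0\le a<1<b$. An input is *balanced* if

$$a\,n_s/M\le n_{is}\le b\,n_s/M\qquad\text{for all }i,s.$$

Every mapper knows its index, $M$, $a$, $b$, $p$, and all $n_s$. The mappers share an unlimited random seed but do not communicate. An *online* mapper accepts, rejects, or wait-lists each item on arrival, without knowing what follows. An *offline* mapper may read its whole split first. Denote the accepted set by $A$ and the waiting list by $W$.

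**Definition 2.** *A protocol with capacity $w$ succeeds with probability $\pi$ on an input if its run can be coupled with an exact sample $S$ so that*

$$\Pr\{A\subseteq S\subseteq A\cup W,\ |W|\le w\}\ge\pi .$$

This places no restriction on the reducer. If overflow counts as failure, any protocol whose output is within total variation distance $\delta$ of an exact sample succeeds with probability $1-\delta$.

Let $\sigma_s=\sqrt{p(1-p)n_s}$. Sections 3 and 4 concern the regime

$$M\to\infty,\qquad \min_s\sigma_s\ge M,\qquad L:=\log(mM)=M^{o(1)}. \tag{1}$$

For offline mappers with $a>0$, we also require

$$m\le M^{1/4}. \tag{2}$$

Implicit constants may depend on $a$ and $b$. Error terms are uniform in $p$, the $n_s$, the capacity, and the protocol. Note that (1) gives $n_s\ge4M^2$. Put

$$\rho=\frac{1-a}{b-a},\qquad \kappa_{\rm on}=\frac{(1-a)(b-1)}{b-a},\qquad \kappa_{\rm off}=\frac{(1-a)(b-1)}{(\sqrt a+\sqrt b)^2},$$

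and let $\kappa<1$ be the constant for the type of mapper under discussion. Let $\ell_s=\lceil an_s/M\rceil$ and $u_s=\lfloor bn_s/M\rfloor$.

Write $\Phi$ for the standard normal distribution function. The largest normal probability of an interval of length $x$ is $g(x)=2\Phi(x/2)-1$. Define

$$\Gamma(w)=\max\Big\{\prod_s g(w_s/\sigma_s):\ w_s\ge0,\ \sum_s w_s\le w\Big\}.$$

We will show that the optimal success probability is $\Gamma(w/\sqrt\kappa)+o(1)$.

## 3 CenSRS: A Centered Sampling Algorithm

Let $N_s$ be the number of items of stratum $s$ with keys below $p$. The $k_s$-th smallest key is close to $p+(k_s-N_s)/n_s$. No mapper knows $N_s$, but all mappers can compute the same prediction $\hat N_s$ from the seed. We construct predictions such that, on every balanced input and for all $x_1,\dots,x_m\ge0$,

$$\Pr\big\{|N_s-\hat N_s|\le x_s\sqrt\kappa\,\sigma_s/2\text{ for all }s\big\}\ge\prod_s g(x_s)-o(1). \tag{3}$$

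### 3.1 Prediction for Online Mappers

We need Gaussian approximation on boxes, that is, products of intervals. Part (iii) below is Nazarov's inequality.

**Lemma 1.** *(Chernozhukov et al., 2017, Proposition 2.1 and Lemma A.1; 2022, Proposition 2.1) Let $Q$ be a box of dimension at most $m$, let $Z\sim N(0,I)$, and let $M\ge4$. For an absolute constant $C$, the following hold.*

*(i) Let $\xi_1,\dots,\xi_M$ be independent centered vectors with $\mathbf E\exp(|\xi_{is}|/H)\le2$, where $H\ge1$. Suppose the covariance $\Sigma$ of $V=M^{-1/2}\sum_i\xi_i$ has diagonal entries at least $1/2$. Then*
$$|\Pr\{V\in Q\}-\Pr\{N(0,\Sigma)\in Q\}|\le CH(L^7/M)^{1/6}.$$

*(ii) If every entry of $\Sigma-I$ has absolute value at most $\Delta$, then*
$$|\Pr\{N(0,\Sigma)\in Q\}-\Pr\{Z\in Q\}|\le CL\sqrt\Delta.$$

*(iii) Moving each face of $Q$ by at most $\epsilon$ changes $\Pr\{Z\in Q\}$ by at most $C\epsilon\sqrt L$.*

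Let the seed assign an independent uniform key to each *slot* $(i,s,t)$ with $t\le u_s$. The $t$-th item of stratum $s$ at mapper $i$ occupies this slot and takes its key. Slots with $t\le\ell_s$ are always occupied. Call the others *optional*. The fraction of optional slots that are occupied is the same for every balanced input:

$$\rho_s=\frac{n_s-M\ell_s}{M(u_s-\ell_s)}=\rho+O(1/M).$$

Give optional slots weight $\rho_s$ and the other slots weight $1$. Let $\hat N_s$ be the total weight of the slots of stratum $s$ whose keys are below $p$.

**Theorem 1.** *Under (1), this prediction satisfies (3) with $\kappa=\kappa_{\rm on}$.*

*Proof.* The difference $N_s-\hat N_s$ is a linear combination of independent Bernoulli($p$) variables. Occupied optional slots have coefficient $1-\rho_s$, and empty ones have coefficient $-\rho_s$. The coefficients sum to zero, so we may center each variable. The variance is

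$$p(1-p)M(u_s-\ell_s)\rho_s(1-\rho_s)=\kappa\sigma_s^2(1+O(1/M)).$$

Let $\xi_{is}$ be the centered contribution of mapper $i$, multiplied by $\sqrt{M/\kappa}/\sigma_s$. It has variance $O(1)$ and its summands are $O(1)$, so Bernstein's inequality allows $H=O(1)$. Different strata are independent. Parts (i) and (ii) of Lemma 1 give (3). □

A mapper need not generate the other mappers' keys. The prediction depends on just two binomial totals per stratum. These can be drawn first and divided among the mappers by the method of Sanders et al. (2018), at a cost of $O(\log M)$ hypergeometric draws per mapper and stratum. Each mapper then places its small keys by selection-rejection.

### 3.2 Prediction for Offline Mappers

A mapper that knows its own counts can make $N_s$ more predictable by using one quantile for every possible split size. This is the method of common random numbers. We use the binomial case of Rio's Wasserstein bound in the central limit theorem.

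**Lemma 2.** *(Rio, 2009) Let $F$ be the distribution function of $\mathrm{Bin}(r,p)$, and let $Z$ be standard normal. For an absolute constant $C$,*
$$\mathbf E\big(F^{-1}(\Phi(Z))-rp-\sqrt{rp(1-p)}\,Z\big)^2\le C.$$

Let the seed contain independent standard normal variables $Z_{is}$. Mapper $i$ takes $N_{is}$ to be the $\Phi(Z_{is})$-quantile of $\mathrm{Bin}(n_{is},p)$. It chooses $N_{is}$ of its items of stratum $s$ uniformly and gives them independent $U(0,p)$ keys. The others receive independent $U(p,1)$ keys. Unconditionally, all keys are independent and uniform. Set

$$\theta=\rho\sqrt b+(1-\rho)\sqrt a,\qquad \hat N_s=k_s+\frac{\theta\sigma_s}{\sqrt M}\sum_i Z_{is}.$$

**Theorem 2.** *Under (1) and (2), this prediction satisfies (3) with $\kappa=\kappa_{\rm off}$.*

*Proof.* The numbers $y_{is}=Mn_{is}/n_s$ lie in $[a,b]$ and have average $1$ over $i$. We have

$$N_s-\hat N_s=\frac{\sigma_s}{\sqrt M}\sum_i(\sqrt{y_{is}}-\theta)Z_{is}+E_s,$$

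where $E_s$ is a sum of $M$ independent centered errors. By Lemma 2, its variance is $O(M)$. By Chebyshev's inequality and (2), with probability $1-o(1)$ we have $|E_s|\le M^{0.7}\le M^{-0.3}\sigma_s$ for all $s$.

The square root lies above its chord on $[a,b]$, so the average of $\sqrt{y_{is}}$ is at least $\theta$. Hence the Gaussian term has variance at most

$$\sigma_s^2(1-\theta^2)=\sigma_s^2\rho(1-\rho)(\sqrt b-\sqrt a)^2=\kappa\sigma_s^2.$$

The Gaussian terms of different strata are independent, and Lemma 1(iii) absorbs the errors. □

If $a=0$, then $\kappa_{\rm off}=\kappa_{\rm on}$. In that case offline mappers use the prediction of Section 3.1, which does not need (2).

### 3.3 The Algorithm

**Algorithm 1** CenSRS (capacity $w$)

1. Choose $w_s\ge0$ with $\sum_s w_s\le w$ to maximize $\prod_s g(w_s/(\sqrt\kappa\sigma_s))$.
2. Set $v_s=\max\{0,\min(w_s,L\sigma_s)-\sigma_s^{2/3}\}$.
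3. Compute $\hat N_s$ from the seed, and set $q_s^\pm=p+(k_s-\hat N_s\pm v_s/2)/n_s$.
4. Accept an item of stratum $s$ if its key is below $q_s^-$, reject it if its key is above $q_s^+$, and wait-list it otherwise.
5. Complete each stratum to $k_s$ items using its smallest waiting keys. Report failure if this is impossible or if $|W|>w$.

**Theorem 3.** *Assume (1), and also (2) if the mappers are offline and $a>0$. On every balanced input, CenSRS succeeds with probability at least $\Gamma(w/\sqrt\kappa)-o(1)$.*

*Proof.* We may assume that every $w_s>3\sigma_s^{2/3}$, since otherwise $\Gamma(w/\sqrt\kappa)=o(1)$. By Bernstein's inequality and the normal tail bound, with probability $1-o(1)$ all $N_s$ and $\hat N_s$ are within $L\sigma_s$ of $k_s$. Then each threshold $q=q_s^\pm$ satisfies $n_s|q-p|\le2L\sigma_s$, and in particular $0<q<1$.

Condition on the predictions and on which keys are below $p$. The number of keys of stratum $s$ between $p$ and $q$ is binomial. Its mean is $N_s(p-q)/p$ or $(n_s-N_s)(q-p)/(1-p)$, which in either case equals $n_s|q-p|+O(L^2)$. Apply Bernstein's inequality again. With probability $1-o(1)$, for every $s$ the number of keys below $q_s^\pm$ is

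$$k_s+(N_s-\hat N_s)\pm v_s/2+O(L^2\sqrt{\sigma_s}).$$

The error is below $\sigma_s^{2/3}/2$ for large $M$. Thus stratum $s$ wait-lists at most $w_s$ items, and its output agrees with random sort whenever $|N_s-\hat N_s|\le v_s/2-\sigma_s^{2/3}$.

Now apply (3). By Lemma 1(iii), the terms $\sigma_s^{2/3}$ change the product by $o(1)$. Capping $w_s$ at $L\sigma_s$ changes it by at most $2me^{-L^2/8}=o(1)$. □

Failure is detected. A second pass with the same keys can then recover the exact output of random sort.

## 4 A Matching Lower Bound

We choose the splits at random and then fix the seed. If the waiting list is short, the accepted counts must resemble the counts of an exact sample. This forces them to vary from mapper to mapper and to be nearly uncorrelated across strata. The random choice of splits then creates fluctuations that the seed cannot cancel.

Hoeffding's and Bernstein's inequalities remain valid for sampling without replacement (Hoeffding, 1963, Theorem 4), and we use them in that form as well.

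**Theorem 4.** *Assume (1), and also (2) if the mappers are offline and $a>0$. For every protocol with capacity $w$, there is a balanced input on which its success probability is at most $\Gamma(w/\sqrt\kappa)+o(1)$.*

*Proof.* Suppose the protocol succeeds with probability $\pi$ on every balanced input. We include any private randomness in the seed.

**Step 1: The inputs.** Let $M_0=M-\lceil\sqrt M\rceil$ and $h=\lfloor\rho M_0\rfloor$. For each mapper $i\le M_0$, fix a *light* split with $\ell_s$ items of each stratum $s$. Extend it, by appending items, to a *heavy* split with $u_s$ items of each stratum.

Choose a uniformly random $h$-subset $J$ of $[M_0]$. Mappers in $J_1=J$ receive their heavy splits, and those in $J_0=[M_0]\setminus J$ receive their light splits. Write $e_i=\mathbf 1_{i\in J}$.

These mappers hold $(M_0+O(1))n_s/M$ items of stratum $s$, a number independent of $J$. Divide the remaining items as evenly as possible among the other mappers, in a fixed way. Each receives $(1+O(M^{-1/2}))n_s/M$ items of stratum $s$, so the input is balanced for large $M$.

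Define the *block* of mapper $i\le M_0$ to be its appended items in the online case, and its whole split in the offline case. Given the seed, decisions inside block $i$ depend only on $e_i$, and decisions outside the blocks do not depend on $J$. When $e_i=e$, the block has $(\lambda_e+O(1/M))n_s/M$ items of stratum $s$, where

$$(\lambda_0,\lambda_1)=(0,b-a)\ \text{ online},\qquad(\lambda_0,\lambda_1)=(a,b)\ \text{ offline}.$$

If $\lambda_0=0$, light blocks are empty. In both cases,

$$\kappa=\rho(1-\rho)(\sqrt{\lambda_1}-\sqrt{\lambda_0})^2. \tag{4}$$

Let $B_{is}$ be the part of block $i$ in stratum $s$, and let $\tau_s=\sigma_s/\sqrt M$. The $(i,s)$-*score* of a set $T$ is $(|T\cap B_{is}|-p|B_{is}|)/\tau_s$.

**Step 2: Exact samples are typical.** Call a sample with scores $K_{is}$ *typical* if all $|K_{is}|\le L^2$ and, for all $e,s,t$,

$$\Big|\frac1{|J_e|}\sum_{i\in J_e}K_{is}\Big|\le M^{-0.4},\qquad\Big|\frac1{|J_e|}\sum_{i\in J_e}K_{is}K_{it}-\lambda_e\mathbf 1_{s=t}\Big|\le M^{-0.4}.$$

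Fix $J$, and first suppose that items are selected independently with probability $p$. The scores are then independent and centered, with variances $\lambda_{e_i}+O(1/M)$. Bernstein's inequality gives $\Pr\{|K_{is}|>x\}\le2e^{-\Omega(x)}$ for $x\ge1$. Clipping the scores to $[-L^2,L^2]$ therefore changes their first two moments by $o(1/M)$. Applying Hoeffding's inequality to the clipped scores, we find that each of the $O(m^2M)$ conditions fails with probability $e^{-\Omega(L^2)}$.

Stratum $s$ has $r_s=\Omega(n_s/\sqrt M)$ items outside the blocks. Conditioning on selecting exactly $k_s$ items multiplies the probability of any pattern inside its blocks by at most

$$\frac{\max_x\Pr\{\mathrm{Bin}(r_s,p)=x\}}{\Pr\{\mathrm{Bin}(n_s,p)=k_s\}}=O\big(\sqrt{n_s/r_s}\big)=O(M^{1/4}),$$

by Stirling's formula. Each condition involves at most two strata. By a union bound, an exact sample is typical with probability $1-o(1)$.

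**Step 3: Fixing the seed.** Given the seed, let $\alpha^e_{is}\le\beta^e_{is}$ be the $(i,s)$-scores of $A$ and $A\cup W$ when $e_i=e$, both clipped to $[-L^2,L^2]$. Set

$$U_s(J)=\sum_{i\le M_0}(\beta^{e_i}_{is}-\alpha^{e_i}_{is}),\qquad \bar U_s=\mathbf E_J\,U_s(J).$$

At least $\tau_sU_s(J)$ items of stratum $s$ are wait-listed inside the blocks. Call $J$ *regular* if the following hold for all $e,s,t$:

- The averages of $\alpha^e_{is}$ and $\alpha^e_{is}\alpha^e_{it}$ over $i\in J_e$ are within $M^{-0.4}$ of their averages over $i\in[M_0]$.
- $|U_s(J)-\bar U_s|\le M^{0.05}(\sqrt{\bar U_s}+1)$.

For every seed, $J$ is regular with probability $1-o(1)$. The first condition follows from Hoeffding's inequality. For the second, apply Bernstein's inequality separately to the sums over $J_0$ and $J_1$. Their terms lie in $[0,2L^2]$, so their variance parameters are at most $2L^2\bar U_s$.

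Call $J$ *good* if it is regular, $|W|\le w$, and some typical sample with exactly $k_s$ items in each stratum lies between $A$ and $A\cup W$. By Step 2, $J$ is good with probability at least $\pi-o(1)$ over the seed and $J$. It suffices to show that, for every seed,

$$\Pr_J\{J\text{ is good}\}\le\Gamma(w/\sqrt\kappa)+o(1).$$

Fix a seed for which some good $J^*$ exists. Let $w_s$ be the number of items of stratum $s$ wait-listed on input $J^*$, so that $\sum_sw_s\le w$.

Call stratum $s$ *narrow* if $\bar U_s\le M^{0.6}$. Every other stratum has $w_s\ge\tau_sU_s(J^*)\ge\sigma_sM^{0.1}/2$, so the product of $g(w_s/(\sqrt\kappa\sigma_s))$ over those strata is $1-o(1)$. It remains to prove

$$\Pr_J\{J\text{ is good}\}\le\prod_{s\text{ narrow}}g\Big(\frac{w_s}{\sqrt\kappa\,\sigma_s}\Big)+o(1). \tag{5}$$

From now on, vectors are indexed by the narrow strata.

**Step 4: Consequences of being good.** For a good $J$, the scores of its typical sample satisfy $\alpha^{e_i}_{is}\le K_{is}\le\beta^{e_i}_{is}$. Clipping preserves these inequalities because $|K_{is}|\le L^2$.

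On input $J^*$ and for narrow $s$, it follows that

$$\sum_i|K_{is}-\alpha^{e_i}_{is}|\le U_s(J^*)\le2M^{0.6}.$$

Replacing $K$ by $\alpha$ therefore changes the averages in Step 2 by $O(L^2M^{-0.4})$. Regularity of $J^*$ transfers them from $J^*_e$ to all of $[M_0]$. Hence the empirical covariance matrix $C_e$ of the vectors $\alpha^e_1,\dots,\alpha^e_{M_0}$ satisfies

$$C_e=\lambda_eI+O(M^{-1/3})\quad\text{entrywise}. \tag{6}$$

Now take any good $J$. Let $w_s^0$ be the number of items of stratum $s$ wait-listed outside the blocks. Decisions there are fixed, and the sample has exactly $pn_s$ items of the stratum. So $\sum_iK_{is}$ lies in an interval of length $w_s^0/\tau_s$ that does not depend on $J$. Moreover,

$$0\le\sum_iK_{is}-\sum_i\alpha^{e_i}_{is}\le U_s(J)\le U_s(J^*)+O(M^{0.35}).$$

Since $w_s^0+\tau_sU_s(J^*)\le w_s$, the sum $\sum_i\alpha^{e_i}_{is}$ lies in a fixed interval of length $w_s/\tau_s+O(M^{0.35})$.

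Let $D_i$ be $\alpha^1_i-\alpha^0_i$ minus its average over $i\le M_0$. Since $|J|=h$, the vectors $\sum_i\alpha^{e_i}_i$ and $\sum_{i\in J}D_i$ differ by a constant. Thus, for every good $J$, the vector

$$V(J)=\frac1{\sqrt{\kappa M}}\sum_{i\in J}D_i$$

lies in a fixed box with side lengths $w_s/(\sqrt\kappa\sigma_s)+O(M^{-0.15})$.

**Step 5: Gaussian approximation.** Let $J'$ contain each $i\le M_0$ independently with probability $\rho'=h/M_0$. Couple it with $J$ by taking both sets to be initial segments of one uniformly random ordering.

With probability $1-o(1)$, their symmetric difference has at most $M^{0.6}$ elements. Given $|J'|$, it is a uniformly random subset of its size. The $D_i$ sum to zero and have entries $O(L^2)$. Hoeffding's inequality therefore gives $\|V(J)-V(J')\|_\infty=O(M^{-0.15})$ with probability $1-o(1)$. We may replace $J$ by $J'$ after enlarging the box by this amount.

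The vector

$$V(J')=(\kappa M)^{-1/2}\sum_i(\mathbf 1_{i\in J'}-\rho')D_i$$

is a sum of independent centered vectors. By (4), its covariance is

$$\Sigma=\frac{1+O(M^{-1/2})}{(\sqrt{\lambda_1}-\sqrt{\lambda_0})^2}\,C_D,$$

where $C_D$ is the empirical covariance of the $D_i$. There are two cases.

If $\lambda_0=0$, then $\alpha^0_i=0$ and $C_D=C_1$. By (6), $\Sigma=I+O(M^{-1/3})$ entrywise. The three parts of Lemma 1, with $H=O(L^2)$, give (5).

If $\lambda_0>0$, then (2) holds, so the error in (6) is $O(M^{-1/12})$ in operator norm. For every unit vector $x$, the triangle inequality gives

$$\sqrt{x^\top C_Dx}\ge\sqrt{x^\top C_1x}-\sqrt{x^\top C_0x}\ge\sqrt{\lambda_1}-\sqrt{\lambda_0}-O(M^{-1/12}).$$

Hence $\Sigma\succeq(1-\epsilon)I$ for some $\epsilon=O(M^{-1/12})$. By Lemma 1(i), we may replace $V(J')$ by $N(0,\Sigma)$, which is the sum of $N(0,(1-\epsilon)I)$ and an independent vector. Conditioning on the latter only translates the box. Parts (ii) and (iii) of Lemma 1 again give (5). □

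Theorems 3 and 4 determine the optimal capacity.

**Theorem 5.** *Fix $\delta\in(0,1)$ and let $z=\Phi^{-1}(1-\delta/2)$. Let $w^*$ be the least capacity at which some protocol succeeds with probability $1-\delta$ on all balanced inputs. Under the assumptions of Theorem 4,*

$$w^*=(2z+o(1))\sqrt{\kappa k(1-p)}\qquad\text{if }m=1,$$

$$w^*=(1+o(1))\sqrt{8\kappa\,mk(1-p)\log m}\qquad\text{for equal strata with }m\to\infty.$$

*If arbitrary splits are allowed, both formulas hold with $\kappa=1$ for either type of mapper. In that case it suffices that $r=\min(M,\sigma_1,\dots,\sigma_m)\to\infty$ and $\log m\le r^{o(1)}$, and a window centered at $p$ attains the optimum.*

*Proof.* For $m=1$, we have $g(2z)=1-\delta$. For equal strata, concavity of $\log g$ gives $\Gamma(w)=g(w/(m\sigma_1))^m$. The solution of $g(x)^m=1-\delta+o(1)$ satisfies $x\sim\sqrt{8\log m}$. This proves both formulas.

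For the lower bound with arbitrary splits, leave all but $\lfloor r\rfloor$ mappers empty and apply Theorem 4 with $a=0$. Then $\kappa=1-1/b$, and the constant $b$ may be arbitrarily large.

For the upper bound, take $\hat N_s=k_s$. Divide the keys of each stratum into $\lfloor r\rfloor$ nearly equal groups for the analysis. Lemma 1 gives (3) with $\kappa=1$, and the proof of Theorem 3 applies with $\lfloor r\rfloor$ in place of $M$. □

In particular, correlating the failures of different strata cannot remove the factor $\sqrt{\log m}$ in this regime, even when strata far outnumber mappers.

## 5 Streaming Environments

We now consider a single reader, one stratum, and a fixed $p\in(0,1)$. The stream may end at any time $n$, and the required sample size is then $k_n=\lceil pn\rceil$. Acceptances and rejections are irrevocable, while a waiting item may be accepted or rejected later.

Let $A_n$ and $W_n$ be the accepted and waiting sets at time $n$, and define success at time $n$ as in Definition 2. In this section, write $\sigma_n=\sqrt{p(1-p)n}$, $\eta_n=\sigma_n/n$, and $\bar\Phi=1-\Phi$. We count waiting items only, and do not charge for keys or computation.

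The reader cannot see future items, but it can generate their keys. Let $T_N$ be the $k_N$-th smallest of the first $N$ keys, and let $F_n(x)$ count the first $n$ keys that are at most $x$. An item needs to wait only if future thresholds $T_N$ fall on both sides of its key.

**Lemma 3.** *(Bahadur, 1966) Almost surely,*
$$T_n-p=\frac{pn-F_n(p)}n+O(n^{-3/4}\log n),$$
*and $F_n(x)-F_n(p)=n(x-p)+O(n^{1/4}\log n)$ uniformly for $|x-p|\le n^{-1/2}\log n$.*

**Lemma 4.** *(Feller, 1951) The range $R$ of standard Brownian motion on $[0,1]$ satisfies $\Pr\{R\ge x\}=8\sum_{j\ge1}(-1)^{j-1}j\bar\Phi(jx)$ for $x>0$.*

It follows that $\Pr\{R\ge x\}\le8\bar\Phi(x)$. For $x\ge1$ the terms decrease in absolute value, and for $x<1$ the bound exceeds one.

### 5.1 A Bounded Waiting List

**Algorithm 2** Streaming CenSRS (parameters $0<\epsilon<c/2$ and an integer $\Lambda\ge1$)

When item $n$ arrives:

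1. Add it to $W$, and set $I_n=[p-\epsilon\eta_n/2,\ p+\epsilon\eta_n/2]$.
2. For $N=\Lambda n,\Lambda n-1,\dots,n$, extend $I_n$ just enough to contain $T_N$, provided its length stays at most $(c-\epsilon)\eta_n$.
3. Accept waiting items with keys to the left of $I_n$, and reject those with keys to its right.
4. If $|W|>c\sigma_n$, *flush* the list by accepting keys below $p$ and rejecting the rest.

If the stream ends at time $n$, also select the waiting items with keys at most $T_n$.

**Theorem 6.** *Fix $p$ and $c>0$. Among algorithms with $|W_n|\le c\sigma_n$ at all times, let $\delta^*(c)$ be the infimum of the upper limit, as $n\to\infty$, of the failure probability at time $n$. Then*

$$2\bar\Phi(c)\le\delta^*(c)\le8\bar\Phi(c).$$

*In particular, the optimal constant at failure rate $\delta$ is $\Phi^{-1}(1-\delta/2)+O(1/\sqrt{\log(1/\delta)})$ as $\delta\to0$.*

*Proof.* For the upper bound, suppose that the stream ends at $N$ and that

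$$\operatorname{diam}\{p,T_N,\dots,T_{\Lambda N}\}\le(c-2\epsilon)\eta_N,\qquad|T_N-p|\le\epsilon\sqrt\Lambda\,\eta_N/2. \tag{7}$$

For $n<N/\Lambda$, the second condition puts $T_N$ in the initial interval $I_n$. For $N/\Lambda\le n\le N$, the first condition and $\eta_N\le\eta_n$ ensure that all extensions down to $T_N$ are made. Thus $T_N\in I_n$ for every $n\le N$, and step 3 always agrees with random sort at time $N$.

Each $I_n$ contains $p$ and has length at most $(c-\epsilon)\eta_n$. By Lemma 3, almost surely only finitely many flushes occur. Since $T_N\to p$, the probability that some flushed item is misclassified for time $N$ tends to zero.

By Lemma 3 and Donsker's theorem, the process $(T_{\lfloor Nt\rfloor}-p)/\eta_N$ converges on $[1,\Lambda]$ to $B(t)/t$, where $B$ is a Brownian motion. (Hjort & Fenstad (1992) use such limits to study the last large error of an estimator.) By time inversion, $B(t)/t$ is a Brownian motion evaluated at $1/t$. By Lemma 4, the upper limit of the probability that (7) fails is at most

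$$8\bar\Phi(c-2\epsilon)+2\bar\Phi(\epsilon\sqrt\Lambda/2).$$

Let $\Lambda\to\infty$ and then $\epsilon\to0$.

For the lower bound, suppose that the failure probability is at most $\delta$ at all large times. Fix $r$ and choose large times $t_1<\dots<t_r$. Couple the run with exact samples $S^1,\dots,S^r$ for these times, drawn conditionally independently given the seed, so that each succeeds with probability at least $1-\delta$. For $j<l$, define the event

$$E_{jl}=\Big\{\big|\,|S^l\cap[t_j]|-k_{t_j}\big|>c\sigma_{t_j}\Big\}.$$

If times $t_j$ and $t_l$ both succeed, then $S^j$ and $S^l\cap[t_j]$ both lie between $A_{t_j}$ and $A_{t_j}\cup W_{t_j}$. In that case $E_{jl}$ cannot occur.

Let $t_1\to\infty$, with each later time sufficiently large relative to the previous one. The total variation distance between $S^l\cap[t_{l-1}]$ and a Bernoulli($p$) sample tends to zero. By the central limit theorem, for each fixed $l$, the events $E_{jl}$ with $j<l$ become independent with probability $\gamma=2\bar\Phi(c)$. Hoeffding's inequality and a union bound show that, with probability at least $1-re^{-2r^{1/3}}-o(1)$,

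$$\sum_{j<l}\mathbf 1_{E_{jl}}\ge\gamma(l-1)-r^{2/3}\qquad\text{for every }l\le r.$$

On this event, let $t_l$ be the last successful time. The number of failures is at least

$$\gamma(l-1)-r^{2/3}+(r-l)\ge\gamma(r-1)-r^{2/3}.$$

The same bound holds if no time succeeds. The expected number of failures is at most $\delta r$, so letting $r\to\infty$ gives $\delta\ge\gamma$. The last assertion follows from the normal tail estimate. □

### 5.2 Sampling without Failure

Let $\psi_n=\sigma_n\sqrt{2\log\log n}$.

**Theorem 7.** *Fix $p$. Every sampler that succeeds with probability one at every time satisfies $\limsup_n|W_n|/\psi_n\ge1$ almost surely. Equality holds almost surely for a sampler that may consult its entire infinite key sequence.*

*Proof.* Consider a sampler that never fails, and let $S$ be its exact sample at time $N$. As above, almost surely

$$|W_j|\ge\big|\,|S\cap[j]|-k_j\big|\qquad\text{for all }j\le N.$$

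Fix $n_0<n$ and $\epsilon>0$, and let $N\to\infty$. The law of $S\cap[n]$ converges to that of a Bernoulli($p$) sample. Hence

$$\Pr\{\exists j\in[n_0,n]:|W_j|\ge(1-\epsilon)\psi_j\}\ge\Pr\{\exists j\in[n_0,n]:|F_j(p)-k_j|\ge(1-\epsilon)\psi_j\}.$$

By the law of the iterated logarithm, the right side tends to one as $n\to\infty$. Since $n_0$ and $\epsilon$ are arbitrary, the lower bound follows.

For the upper bound, let $I_n$ be the smallest closed interval containing all $T_N$ with $N\ge n$. Use step 3 of Algorithm 2 and never flush. This sampler always agrees with random sort.

Fix $\Lambda>1$ and put $G_N=F_N(p)-pN$. By the theorem of Strassen (1964), almost surely the functions $t\mapsto G_{\lfloor nt\rfloor}/\psi_n$ on $[0,\Lambda]$ approach, in the uniform norm, the set of absolutely continuous $f$ with $f(0)=0$ and $\int_0^\Lambda(f')^2\le1$. For such $f$ and $1\le t\le t'\le\Lambda$, the Cauchy–Schwarz inequality gives

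$$\Big|\frac{f(t)}t-\frac{f(t')}{t'}\Big|\le\Big\|\frac{\mathbf 1_{[0,t]}}t-\frac{\mathbf 1_{[0,t']}}{t'}\Big\|_2=\sqrt{\frac1t-\frac1{t'}}\le1.$$

For $N\ge\Lambda n$, the ordinary law of the iterated logarithm gives $|G_N|/N\le(\Lambda^{-1/2}+o(1))\psi_n/n$. By the first part of Lemma 3, the length of $I_n$ is therefore at most $(1+2\Lambda^{-1/2}+o(1))\psi_n/n$.

The interval $I_n$ contains $p$, so the second part of Lemma 3 gives $|W_n|\le(1+2\Lambda^{-1/2}+o(1))\psi_n$. Let $\Lambda\to\infty$ through the integers. □

The sampler in Theorem 7 establishes existence only. Algorithm 2 uses finite lookahead.

## 6 Evaluation of the Bounds

Meng (2013) uses an overall failure rate of $10^{-4}$. At this rate, his thresholds produce about $8.90\sqrt k$ waiting items, consistent with his measurements. Table 1 evaluates Theorem 5 at the same rate. The entries are limiting values; we have not run experiments, and our error terms decay slowly in $M$.

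| Split size relative to the average | Online mappers | Offline mappers |
|---|---|---|
| arbitrary | 7.78 | 7.78 |
| $[0,\,2]$ | 5.50 | 5.50 |
| $[0.5,\,2]$ | 4.49 | 2.59 |
| $[0.9,\,1.1]$ | 1.74 | 0.39 |
| $[0.99,\,1.01]$ | 0.55 | 0.039 |

*Table 1.* Optimal capacity for SRS in units of $\sqrt{k(1-p)}$, at failure rate $10^{-4}$.

In this limit, for small $p$ and arbitrary splits, no protocol improves on ScaSRS by more than about 13%. If splits are within 10% of the average, the list shrinks by a factor of about 5 for online mappers and about 23 for offline mappers.

On a single stream, summing the window widths of Meng's Algorithm 5 gives about $17.8\sqrt k$ waiting items. Releasing items as the window narrows halves this number. Theorem 6 places the optimum between $3.89$ and $4.22$ times $\sqrt{k(1-p)}$.

## 7 Conclusion

We determined the asymptotically optimal waiting list for one-round simple random sampling and stratified sampling with many mappers and large samples. Random keys and one window per stratum are enough to attain it, provided that the window is positioned using the seed. For a single stream, the same idea gives the optimal constant as the failure rate tends to zero, and the optimal almost sure growth when failure is forbidden. The exact constants remain open for a bounded number of mappers, for offline mappers with $a>0$ and more strata than (2) permits, and for streams at a fixed failure rate.
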